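# Storage capacity of strongly diluted symmetric networks with synapse selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric couplings give an associative memory an energy function, but they prevent its neurons from selecting their inputs independently. We determine what optimal selection achieves under this constraint. Each of $N$ neurons has on average $C$ random candidate partners and may keep $k=\rho C$ of them. We assume $k\ge(\ln N)^8$ and strong dilution, $\ln C=O(\ln N/\ln\ln N)$, and we let $\rho\to0$ at any rate. We prove that the number of random patterns that can be stored without error at a fixed margin $\kappa\ge0$ is
$$(1+o(1))\,\frac{k\ln(1/\rho)}{2c(\kappa)},\qquad c(\kappa)=\min_t\{t^2/2-\ln\Phi(t-\kappa)\},$$
where $\Phi$ is the standard normal distribution function. At zero margin the prefactor is $1.012\ldots$, and $\ln2-c(0)=0.199\ldots$ is the Tanaka–Edwards exponent of metastable states in a spin glass. The upper bound allows arbitrary real weights and uses only the reciprocity of the wiring. The lower bound is attained by a local algorithm with nearly linear running time.

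## 1 Introduction

How much can a network remember if it may choose its own wiring? A neuron with $k$ prescribed inputs stores about $2k$ random patterns (Cover, 1965; Gardner, 1988). The answer changes when the inputs are picked from a larger pool after the patterns are seen, a problem that Bouten et al. (1990) studied as annealed dilution. Xu, Ohzeki and Kabashima (2025) recently used the replica method to count the subsets of variables that admit a separating perceptron. They interpreted the result as the capacity of a sparse associative memory.

That interpretation requires asymmetric couplings, for which the network splits into separate perceptrons. In the model of Hopfield (1982) the couplings are symmetric, and this is what makes the memories local minima of an energy. A neuron can then select a partner only if the partner selects it in return, so all $N$ selection problems are tied together. Results on a single perceptron, including the recent rigorous free-energy formula of OpenAI (2026), do not account for this interaction.

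For prescribed wiring, Gardner, Gutfreund and Yekutieli (1989) treated the symmetry constraint in strongly diluted networks by statistical mechanics. For selected wiring, Chechik et al. (1998) and Mimura et al. (2003) studied pruning of the Hebb rule. The latter found, non-rigorously and allowing retrieval errors, that the capacity per synapse grows logarithmically. We know of no earlier prediction or theorem for the optimum over all wirings and weights of a symmetric network.

The present study determines this optimum to leading order. The candidate graph is random with mean degree $C$, where $\ln C=O(\ln N/\ln\ln N)$. Each neuron keeps at most $k=\rho C\ge(\ln N)^8$ synapses, and $\rho\to0$. In this regime the capacity is asymptotic to $k\ln(1/\rho)/(2c(\kappa))$, and an efficient algorithm reaches it. The function $c$ is known from the counting of metastable states (Tanaka and Edwards, 1980; Bray and Moore, 1980; Treves and Amit, 1988; Addario-Berry et al., 2019; Dandi et al., 2023). Here it appears as the cost, per neuron and per pattern, of choosing a reciprocal wiring. The case in which all pairs of neurons are candidates is not covered.

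The proofs adapt several existing ideas. The upper bound is modelled on the star–edge entropy inequality (Bowen, 2010; Backhausz and Szegedy, 2018). Our neurons carry too many different states for the usual counting proof, so we use pinning (Montanari, 2008; Raghavendra and Tan, 2012). The algorithm follows the entropy-minimizing drift of Föllmer (1985), modified so that one synapse steers both of its endpoints. Related ideas occur in sequential source coding (Venkataramanan et al., 2014; Theis et al., 2022) and in local algorithms on tree-like graphs (El Alaoui et al., 2023). The last stage is a multiscale repair in the spirit of Kim and Roche (1998).

Section 2 defines the model, and Section 3 introduces the quantities that control it. Section 4 carries out the entropy computation. Section 5 states the theorem and completes the upper bound. Section 6 proves the lower bound by analysing the algorithm, and Section 7 discusses what remains open.

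## 2 Problem setting

Let $G$ be a random graph on $N$ neurons in which each pair is an edge independently with probability $C/N$. Its edges are the candidate synapses. The pattern entries $\xi_i^\mu$ are independent uniform signs, independent of $G$. We write
$$\Omega=\{\pm1\}^P,\qquad \xi_i=(\xi_i^\mu)_{\mu\le P}\in\Omega,\qquad g_{ij}=(\xi_i^\mu\xi_j^\mu)_{\mu\le P},$$
and we denote the uniform law on $\Omega$ by $U$.

A *reciprocal network* consists of a subgraph $E\subset G$ of maximum degree at most $k$ and real weights $J_{ij},J_{ji}$ for $ij\in E$. All other weights vanish. The network is *symmetric* if $J_{ij}=J_{ji}$. It stores the patterns at margin $\kappa\ge0$ if
$$\sum_jJ_{ij}g_{ij}^\mu>\kappa\Big(\sum_jJ_{ij}^2\Big)^{1/2}\qquad\text{for all } i\le N,\ \mu\le P.\tag{1}$$
Both $E$ and $J$ may depend on $G$ and on the patterns. Let $P_{\rm c}^{\rm sym}\le P_{\rm c}^{\rm rec}$ be the largest $P$ for which the first $P$ patterns can be stored by a network of the respective kind.

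Put $\rho=k/C$ and $L=\ln(1/\rho)$. Throughout, $\kappa$ is fixed and $N\to\infty$ with
$$\rho\to0,\qquad k\ge(\ln N)^8,\qquad \ln C=O\!\left(\frac{\ln N}{\ln\ln N}\right).\tag{2}$$
With probability tending to one, all degrees of $G$ are then $(1+o(1))C$.

For comparison, consider a directed network in which each neuron chooses $k$ inputs freely among its candidates. By Cover's function count, a neuron with at most $2C$ candidates succeeds with probability at most $\binom{2C}{k}2^{1-P}\sum_{j<k}\binom{P-1}{j}$. Directed networks therefore obey
$$P\le(1+o(1))\,kL/\ln2.\tag{3}$$

For $x\in\mathbb R^P$ we write $\langle x\rangle=P^{-1}\sum_\mu x^\mu$. Scalar functions act coordinatewise, $x_\pm=\max(\pm x,0)$, and $\|\cdot\|$ is the Euclidean norm. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms. The letter $K$ denotes constants independent of $N$.

## 3 Analytical formulation

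Define
$$c(\kappa)=\min_{t\in\mathbb R}\{t^2/2-\ln\Phi(t-\kappa)\}.\tag{4}$$
The minimizer $t_*$ satisfies $t_*=\Phi'(t_*-\kappa)/\Phi(t_*-\kappa)>0$.

There are about $e^{NkL/2}$ possible wirings. If each stored a random pattern with probability $e^{-Nc}$, the capacity would be at most $kL/(2c)$. This argument is not a proof, because the estimate fails for some wirings. For example, a clique of even size $n$ with couplings $-1$ stabilizes every balanced pattern, and these form a fraction of order $n^{-1/2}$. We therefore work with the entropy of a hypothetical solution.

The contribution of one neuron is measured by a norm. For a nonnegative function $F$ of independent uniform variables $g_1,\dots,g_d\in\Omega$, set
$$\|F\|_*=\sup\Big\{\mathbb E\Big[F\prod_{a=1}^df_a(g_a)\Big]:\ f_a\ge0,\ \mathbb Ef_a^2\le1\Big\}.$$
The exponent 2 reflects the fact that every synapse is shared by two neurons.

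**Lemma 1.** *For every $\varepsilon>0$ there are $A,\eta>0$ with the following property. Let $\theta\in\mathbb R^P$, and let $w\in\mathbb R^d$ satisfy $\max_a|w_a|\le\eta$ and $1-\eta\le\|w\|^2\le1$. Then*
$$F=\exp\Big(-AP\Big\langle\Big(\theta-\sum_aw_ag_a\Big)_+\Big\rangle\Big)\tag{5}$$
*satisfies*
$$-\ln\|F\|_*\ge P\{c(\kappa)+t_*(\langle\theta\rangle-\kappa)-\varepsilon\}.$$

Lemma 1 requires small weights. The next lemma allows us to remove the large ones.

**Lemma 2.** *Fix $\lambda>0$, let $P=\lceil\lambda kL\rceil$, and let $\tau=\tau_N\to0$. With probability tending to one, the following holds for every neuron $i$ and every vector $v$ supported on at most $k$ of its neighbours in $G$. The field $S=\sum_jv_jg_{ij}$ satisfies*
$$\langle|S|\rangle\le K\|v\|.\tag{6}$$
*If $v$ has at most $\tau k$ nonzero entries, then also, uniformly,*
$$|\langle S\rangle|\le o(1)\|v\|,\qquad\langle S_-\rangle\ge\|v\|/4.\tag{7}$$

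The proofs are in Appendices A and B.

## 4 Entropy computation

Fix $\lambda>0$ and put $P=\lceil\lambda kL\rceil$ and $\tau=\min(L,\ln\ln N)^{-1/4}$. Let $\mathcal A$ be the event that some reciprocal network satisfies (1) and that the conclusion of Lemma 2 holds. Suppose that $\Pr(\mathcal A)\ge\delta_0>0$ along a subsequence.

In this section all probabilities and entropies are conditional on $\mathcal A$. Choose a solution $(E,J)$ as a function of $(G,\xi)$, and normalize each row of $J$ to unit length. We shall estimate one quantity, $\mathcal I$, from above and from below.

### 4.1 Reduction to small weights

Call an edge *heavy* if $\max(|J_{ij}|,|J_{ji}|)>1/(\tau\sqrt k)$, and *light* otherwise. There are at most $\tau^2kN$ heavy edges. Call a neuron *regular* if it has at most $\tau k$ heavy edges. At most $2\tau N$ neurons are not regular.

Consider a regular neuron. Let $b\in\mathbb R^P$ be the part of its field due to heavy edges, and let $r$ be the norm of its light weights. By (1), $b_-$ is bounded by the absolute value of the light part of the field. Equations (6) and (7) give $\sqrt{1-r^2}/4\le Kr$, so $r$ is bounded below by a positive constant.

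Round the weights of this neuron towards zero to multiples of $\tau/\sqrt k$. This changes its row by a vector of norm at most $\tau$. Let $\hat J,\hat b,\hat r$ be the rounded quantities, and put
$$w_{ij}=\hat J_{ij}/\hat r\quad(ij\text{ light}),\qquad\theta_i=(\kappa-\hat b)/\hat r.$$
Since $1/K\le\hat r\le1$ and $\kappa\ge0$, Lemma 2 and (1) give
$$\|w_i\|=1,\qquad\max_j|w_{ij}|\le\frac{K}{\tau\sqrt k},\qquad\langle\theta_i\rangle\ge\kappa-o(1),\qquad\Big\langle\Big(\theta_i-\sum_jw_{ij}g_{ij}\Big)_+\Big\rangle\le K\tau.\tag{8}$$
For the other neurons set $w_i=0$ and $\theta_i=0$.

Colour the light edges one at a time with colours $1,\dots,3k$. Each edge chooses uniformly among the colours not yet used by an adjacent edge, so it has at least $k$ choices. The edges of colour $a$ form a matching $\pi_a$.

Let $\mathcal C_i$ be the set of colours present at $i$. For $a\in\mathcal C_i$, write $w_{i,a}$ and $g_{i,a}$ for the values of $w_{ij}$ and $g_{ij}$ on the edge of that colour. Define the label, the history before colour $a$, and the full record of neuron $i$ by
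$$\ell_i=(\xi_i,\theta_i,\mathcal C_i,(w_{i,a})_a),\qquad S_{i,a}=(\ell_i,(g_{i,a'})_{a'<a}),\qquad T_i=(\ell_i,(g_{i,a})_a).$$
A record takes at most $e^{O(kP)}=\exp(N^{o(1)})$ values.

### 4.2 Pinning

Let $o,o',o_1,o_2,\dots$ be independent uniform neurons, independent of everything else, and put $Y_n=(T_{o_1},\dots,T_{o_n})$. By exchangeability, the mutual information of $T_o$ and $T_{o'}$ given $Y_n$ equals
$$H(T_o\mid Y_n)-H(T_o\mid Y_{n+1}).$$
These differences sum to at most $N^{o(1)}$. Hence for some deterministic $n\le\sqrt N$ the mutual information is at most $N^{-1/2+o(1)}$. Put $Y=Y_n$, so that $H(Y)\le N^{1/2+o(1)}$.

Relative entropy is convex, and it is superadditive with respect to a product reference measure. Therefore
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi_o\mid Y)\,\|\,U\big)\le\frac1N\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi\mid Y)\,\|\,U^N\big)\le\frac{H(Y)+\ln(1/\delta_0)}{N}.$$
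Pinsker's inequality now gives two approximations, each with expected total variation error $N^{-1/4+o(1)}$:
$$\text{given } Y,\ \text{the records } T_o,T_{o'}\text{ are independent, and }\xi_o\sim U.\tag{9}$$

### 4.3 Entropy of the wiring

Let $M\le Nk/2$ and $M_{\rm h}\le\tau^2kN$ be the expected numbers of light and heavy edges, and let $E_{\rm h}$ be the set of heavy edges.

A fixed edge set $E'$ is contained in $G$ with unconditional probability $(C/N)^{|E'|}$. Hence
$$\Pr(E=E'\mid\xi,\mathcal A)\le\frac{(C/N)^{|E'|}}{\Pr(\mathcal A\mid\xi)}.$$
Take logarithms, apply Jensen's inequality to the denominator, and add the entropy of the colouring. With $\pi=(\pi_a)_a$ this yields
$$H(E_{\rm h},\pi\mid\xi)\ge(M+M_{\rm h})\ln(N/C)+M\ln k-\ln(1/\delta_0).\tag{10}$$

Let $\mathcal D$ consist of $E_{\rm h}$, all sets $\mathcal C_i$, and the rounded weights of regular neurons, with the light weights indexed by colour. Subadditivity of entropy gives
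$$H(E_{\rm h})\le M_{\rm h}\ln\frac{eN^2}{2M_{\rm h}}\le M_{\rm h}\ln(N/C)+o(NkL).$$
Given $E_{\rm h}$, the rest of $\mathcal D$ takes at most $2^{3k}(K/\tau)^k=e^{o(kL)}$ values per neuron. Subtracting $H(\mathcal D)+H(Y)$ from (10), we obtain
$$H(\pi\mid\xi,\mathcal D,Y)\ge M(\ln N-L)-o(NkL).\tag{11}$$

Let $\mathcal F_a$ be generated by $\xi,\mathcal D,Y,\pi_1,\dots,\pi_{a-1}$, and put $x^a_{ij}=\Pr(ij\in\pi_a\mid\mathcal F_a)$. Every $S_{i,a}$ is $\mathcal F_a$-measurable. Subadditivity gives
$$H(\pi_a\mid\mathcal F_a)\le\mathbb E\sum_{i<j}x^a_{ij}\ln(e/x^a_{ij}).$$
Summing over $a$ and using (11), we find
$$\sum_a\mathbb E\sum_{i<j}x^a_{ij}\ln(Nx^a_{ij})\le M(L+1)+o(NkL)\le\big(\tfrac12+o(1)\big)NkL.\tag{12}$$

### 4.4 Upper estimate

Put $R=N^{1/20}$. The following functions depend on $Y$, which we omit from the notation:
$$q_a(S,g)=2^P\Pr(g_{o,a}=g\mid S_{o,a}=S,Y),$$
$$v_a(S,g)=1+\min\{q_a(S,g),R\},\qquad\bar v_a(\xi,g)=\mathbb E[v_a(S_{o,a},g)\mid\xi_o=\xi,Y].$$
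Set $q_a=0$ if colour $a$ is absent from $S$ or if $S$ has conditional probability zero. Set $\bar v_a=1$ if $\xi$ has conditional probability zero. Both $v_a$ and $\bar v_a$ take values in $[1,1+R]$, and both have mean at most 2 when $g\sim U$.

Writing $\xi(S)$ for the pattern vector contained in $S$, define
$$\psi_a(S,g)=\ln v_a(S,g)-\tfrac12\ln\bar v_a(\xi(S),g),\qquad\mathcal I=\mathbb E\sum_{a\in\mathcal C_o}\psi_a(S_{o,a},g_{o,a}).$$

Let $\phi_a(i,j)=\psi_a(S_{i,a},g_{ij})+\psi_a(S_{j,a},g_{ij})$. We claim that for large $N$,
$$\mathbb Ee^{\phi_a(o,o')}\le3.\tag{13}$$
Indeed, $e^{\phi_a}\le(1+R)^2$, so by (9) we may treat the two records as conditionally independent at a cost $o(1)$. Averaging over the histories given $Y,\xi_o,\xi_{o'}$ turns $e^{\phi_a}$ into
$$\big[\bar v_a(\xi_o,g_{oo'})\,\bar v_a(\xi_{o'},g_{oo'})\big]^{1/2}.$$
By the arithmetic–geometric mean inequality and symmetry, its expectation is at most $\mathbb E\bar v_a(\xi_o,g_{oo'})$. Replacing the law of $\xi_{o'}$ by $U$ costs another $o(1)$ and makes $g_{oo'}$ uniform given $\xi_o$. The result is at most $2+o(1)$, which proves (13).

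Apply the inequality $y\phi\le y\ln y+e^\phi$ with $y=Nx^a_{ij}$ and $\phi=\phi_a(i,j)$. Sum over ordered pairs $i\ne j$ and over colours, and divide by $N^2$. Since $\phi_a(i,j)$ is $\mathcal F_a$-measurable, the left side has expectation $2\mathcal I$. Equations (12) and (13) give
$$\mathcal I\le\big(\tfrac12+o(1)\big)kL.\tag{14}$$

### 4.5 Lower estimate

Condition on $Y$ and $\ell_o$, and drop the index $o$. Write $q_a=q_a(S_a,g_a)$, and let
$$B=\{a\in\mathcal C:q_a>R\},\qquad f_a=\bar v_a(\xi,\cdot)^{1/2}.$$
Each $f_a$ has $L^2(U)$ norm at most $\sqrt2$. Moreover,
$$\psi_a\ge\tfrac12\ln R\quad(a\in B),\qquad\psi_a\ge\ln q_a-\ln f_a(g_a)\quad(a\notin B).\tag{15}$$

For each subset $W\subset\mathcal C$, let $F_W$ be a positive function of $(g_a)_{a\in\mathcal C\setminus W}$. Then
$$\mathbb E\Big[\mathbf 1_{\{B=W\}}F_W\prod_{a\notin W}\frac{f_a(g_a)}{q_a}\Big]\le2^{k/2}\|F_W\|_*.\tag{16}$$
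To see this, write the law of $(g_a)_a$ as the product of its successive conditional laws. Division by $q_a$ replaces the conditional law at each $a\notin W$ by $U$, restricted to its support. Drop these restrictions and the indicator. In the resulting sequential process the variables $g_a$, $a\notin W$, are independent and uniform, so (16) follows from the definition of the norm.

Divide (16) by $\|F_W\|_*$, sum over the at most $2^k$ subsets $W$, and apply Jensen's inequality. Together with (15), and after averaging over $Y$ and $\ell_o$, this gives
$$\mathcal I\ge\tfrac12(\ln R)\,\mathbb E|B|+\mathbb E\big[\ln F_B-\ln\|F_B\|_*\big]-2k.\tag{17}$$

We use (17) twice. First take $F_W\equiv1$. Comparison with (14) gives $\mathbb E|B|\le KkL/\ln N$. By (8) and (2), the weight $\beta=\sum_{a\in B}w_a^2$ therefore satisfies
$$\mathbb E\beta\le\frac{KL}{\tau^2\ln N}\to0.\tag{18}$$

Next fix $\varepsilon>0$ and take $A,\eta$ from Lemma 1. If the neuron is regular and $\sum_{a\in W}w_a^2\le\eta$, let $F_W$ be the function (5) with the sum restricted to $a\notin W$. Otherwise let $F_W\equiv1$.

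By (18), the first case applies to $W=B$ with probability $1-o(1)$. In that case (8), (6) and Lemma 1 give
$$\ln F_B\ge-KAP(\tau+\sqrt\beta),\qquad-\ln\|F_B\|_*\ge P\{c(\kappa)-\varepsilon-o(1)\}.$$
Substitute these bounds into (17) and use (18). Since $k=o(P)$ and $\varepsilon$ is arbitrary,
$$\mathcal I\ge(c(\kappa)-o(1))P.\tag{19}$$

## 5 Results

**Theorem.** *Fix $\kappa\ge0$ and assume (2). Then, in probability,*
$$\frac{P_{\rm c}^{\rm sym}}{k\ln(1/\rho)}\to\frac1{2c(\kappa)},\qquad\frac{P_{\rm c}^{\rm rec}}{k\ln(1/\rho)}\to\frac1{2c(\kappa)}.$$
*For every fixed $0<\lambda<1/(2c(\kappa))$, Algorithm 1 below finds, with probability tending to one, a symmetric network that stores $\lfloor\lambda kL\rfloor$ patterns at margin $\kappa$. It uses $N^{1+o(1)}$ operations, where evaluating a fixed real function counts as one operation.*

### 5.1 Above the capacity

Let $\lambda>1/(2c(\kappa))$. Suppose that a reciprocal network stored $\lceil\lambda kL\rceil$ patterns with probability bounded away from zero along a subsequence. Then Section 4 would apply, and (14) and (19) would give $\lambda c(\kappa)\le1/2$. This contradiction proves the upper bound for both capacities.

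### 5.2 Below the capacity

The matching lower bound follows from the algorithmic statement, which is proved in Section 6. We first record some consequences under (2).

At zero margin, $t_*=0.506\ldots$ and $c(0)=0.4939\ldots$. In terms of the load $\alpha=P/C$, the theorem reads
$$\alpha_{\rm c}\sim1.012\ldots\times\rho\ln(1/\rho).$$
Since $\rho$ may vanish arbitrarily slowly, this also describes the limit $N\to\infty$ at fixed $\rho$, followed by $\rho\to0$.

Reciprocal networks reach only the fraction $\ln2/(2c(0))\approx0.702$ of the counting bound (3). The loss comes entirely from the wiring. Requiring $J_{ij}=J_{ji}$ costs nothing more at leading order.

The comparison reverses if we count independent couplings. A symmetric network has at most $Nk/2$ of them. A directed network with $k/2$ inputs per neuron stores at most $(0.721\ldots+o(1))kL$ patterns, by (3). The symmetric network exceeds this bound by the factor $\ln2/c(0)\approx1.403$.

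More generally, the optimal network stabilizes $\ln2/c(\kappa)$ pattern bits for each bit needed to specify its wiring within $G$. This ratio equals one at $\kappa\approx0.351$, the maximal stability of metastable states in a spin glass (Treves and Amit, 1988; Dandi et al., 2023).

## 6 Algorithmic verification

Fix $0<\lambda<1/(2c(\kappa))$ and let $P=\lfloor\lambda kL\rfloor$.

### 6.1 The algorithm

The algorithm has $m$ rounds. Round $r$ is specified by a share $p_r$, a variance $\Delta_r$ and a symmetric function $h_r(x,x')$. Put $k_r=p_rk$ and $w_r=\sqrt{\Delta_r/k_r}$.

> **Algorithm 1.**
>
> 1. Delete one edge from each cycle of $G$ of length at most $2m$.
> 2. Independently assign each remaining edge to round $r$ with probability $p_r$, or to no round with the remaining probability. Set all fields $X_i\in\mathbb R^P$ to zero.
> 3. For $r=1,\dots,m$, do the following.
>    - For each edge $e=ij$ of round $r$, compute
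>    $$h_e^\mu=h_r(X_i^\mu,X_j^\mu),\qquad\Lambda_e=\prod_{\mu}\frac{\exp(h_e^\mu g_{ij}^\mu)}{\cosh h_e^\mu}.$$
>    - Keep $e$ independently with probability $\min(1,\rho\Lambda_e)$. If it is kept, set $J_{ij}=J_{ji}=w_r$.
>    - After all decisions of the round, add $w_rg_{ij}$ to $X_i$ and to $X_j$ for every kept edge.

The first rounds steer the fields along a scalar Markov chain, whose existence is proved in Appendix C.

**Lemma 3.** *For $\kappa_0\ge0$ and $\varepsilon,\beta>0$, there are an integer $m_0$ and bounded Lipschitz functions $u_1,\dots,u_{m_0}$ with the following property. Let*
$$Z_0=0,\qquad Z_r=Z_{r-1}+\frac{u_r(Z_{r-1})}{m_0}+\frac{\zeta_r}{\sqrt{m_0}},$$
*where the $\zeta_r$ are independent standard normal variables. Put $\bar u_r=\mathbb Eu_r(Z_{r-1})$ and $e_r=\mathbb Eu_r(Z_{r-1})^2-\bar u_r^2/2$. Then*
$$\frac1{m_0}\sum_re_r\le2c(\kappa_0)+\varepsilon,\qquad\mathbb E(\kappa_0-Z_{m_0})_+^2\le\beta.$$

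Choose $\varepsilon\in(0,1)$ such that
$$\lambda\{2c(\kappa+2\varepsilon)+2\varepsilon\}+\varepsilon<1,\tag{20}$$
and put $\kappa_n=\kappa+\varepsilon+\varepsilon2^{-n}$ for $n\ge0$. Define $D_{n+1}=D_n^2$, with $D_1>0$ so small that for all $n\ge1$,
$$D_n^{1/4}\le\frac{\varepsilon^24^{-n}}{512(1+\lambda)},\qquad512\,e^{-D_n^{-3/4}}\le D_n^3,\qquad\kappa\sqrt{1+2D_1}<\kappa+\varepsilon.\tag{21}$$
Apply Lemma 3 with $\kappa_0$, $\varepsilon$ and $\beta=D_1^2/2$. Let $n_*$ be the first index with $D_{n_*}<(\ln N)^{-2}$. For large $N$ we have $D_{n_*}\ge(\ln N)^{-4}$ and $2^{n_*}=O(\ln\ln N)$.

There are $m=m_0+n_*=O(\ln\ln\ln N)$ rounds, of two kinds.

*Steering rounds*, for $r\le m_0$, use
$$\Delta_r=\frac1{m_0},\qquad p_r=\lambda\Delta_r(e_r+\varepsilon),\qquad h_r(x,x')=w_r\{u_r(x)+u_r(x')-\bar u_r\}.$$

*Repair rounds*, for $r=m_0+n$ with $1\le n\le n_*$, use
$$\Delta_r=D_n,\qquad p_r=\varepsilon2^{-n},\qquad h_r(x,x')=\frac{4}{w_rk_r}\{(\kappa_{n-1}-x)_++(\kappa_{n-1}-x')_+\}.$$

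By (20), $\sum_rp_r$ is bounded by a constant less than one. Also $k_r\ge(\ln N)^7$ for all $r$ when $N$ is large. Step 1 takes $NC^{O(m)}=N^{1+o(1)}$ operations, and the remaining steps take $O(NCP)=N^{1+o(1)}$.

### 6.2 Reduction to independent synapses

Two short cycles that share a vertex contain a subgraph with $v\le4m$ vertices and $v+1$ edges. The expected number of such subgraphs is at most
$$4m(16m^2C)^{4m+1}/N=o(1),$$
by (2). With probability tending to one, Step 1 therefore lowers each degree by at most one. Fix the resulting graph. Its girth exceeds $2m$, and all its degrees are $(1+o(1))C$.

The final degree, weights and field of neuron $i$ depend only on edges with an endpoint within distance $m-1$ of $i$. These edges form a tree, and on a tree the vectors $g_{ij}$ are independent and uniform. The probability that $i$ fails is thus unchanged if we replace *all* vectors $g_e$ by independent uniform ones.

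We make this replacement for the rest of the section. Say that an event is *overwhelmingly likely* if its complement has probability $N^{-\omega(1)}$. It suffices to show that success is overwhelmingly likely in the modified model. A union bound over neurons then gives the claim for the original model.

### 6.3 Analysis of one round

Condition on the assignment of edges to rounds and on the earlier rounds. We may assume that every neuron has $(1+o(1))p_rC$ edges in round $r$, since this is overwhelmingly likely.

Let $Q_e$ be the product law on $\Omega$ with coordinate means $\tanh h_e^\mu$, so that $\Lambda_e=dQ_e/dU$. Put $\delta_e=Q_e(\Lambda_e>1/\rho)$. Under $Q_e$ the mean of $\ln\Lambda_e$ is at most $\|h_e\|^2/2$. If $\|h_e\|^2<2L$, Hoeffding's inequality gives
$$\delta_e\le\exp\Big(-\frac{(L-\|h_e\|^2/2)^2}{2\|h_e\|^2}\Big).\tag{22}$$

Suppose that $\delta_e\le\delta=o(1)$ for all edges of the round. We need four facts.

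**(a) Degrees.** Edges are kept independently, with probabilities between $\rho(1-\delta)$ and $\rho$. It is overwhelmingly likely that every neuron gains $(1+o(1))k_r$ edges. From now on, condition also on the set of kept edges.

**(b) Comparison.** The vectors on kept edges are independent, with laws proportional to $\min(1,\rho\Lambda_e)U$. Each law is at most $(1-\delta)^{-1}Q_e$. An event involving $d$ kept edges thus has probability at most $e^{2\delta d}$ times its probability under $\bigotimes_eQ_e$.

**(c) Noise.** For a neuron $i$, let $V_i=w_r\sum_e(g_e-\tanh h_e)$, summed over its newly kept edges. For a given $z\ge0$, it is overwhelmingly likely that
$$\langle(|V_i|-z)_+^2\rangle\le128\,\Delta_r\Big(e^{-z^2/(4\Delta_r)}+\frac{\delta k+(\ln N)^2}{P}\Big).\tag{23}$$

To prove this, work first under $\bigotimes_eQ_e$. Hoeffding's inequality gives
$$\Pr(|V_i^\mu|>x)\le2e^{-x^2/(4\Delta_r)}.\tag{24}$$
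Hence $f=\|(|V_i|-z)_+\|$ satisfies $\mathbb Ef^2\le8\Delta_rPe^{-z^2/(4\Delta_r)}$. As a function of the independent signs $g_e^\mu$, $f$ is convex and $\sqrt{2\Delta_r}$-Lipschitz. The convex concentration inequality (Boucheron et al., 2013, Theorem 6.10) gives
$$\Pr\big(f>\mathbb Ef+y\sqrt{2\Delta_r}\big)\le e^{-y^2/8}.$$
Take $y^2/8=4\delta k+(\ln N)^2$ and apply (b) with $d\le2k$. This proves (23).

**(d) Individual coordinates.** Changing $g_e^\mu$ from $-1$ to $+1$ multiplies $\min(1,\rho\Lambda_e)$ by at least $\exp(-2(h_e^\mu)_-)$. On a kept edge, therefore, $\mathbb Eg_e^\mu\ge-(h_e^\mu)_-$. The mean increment of $X_i^\mu$ is consequently at least $-K$ in a steering round and at least zero in a repair round.

By Hoeffding's inequality, it is overwhelmingly likely that no coordinate falls by more than $(\ln N)^{2/3}$ in the round. Since $m=O(\ln\ln\ln N)$, we may assume at each stage that
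$$(\kappa_0-X_i^\mu)_+\le\ln N\qquad\text{for all } i,\mu.\tag{25}$$

### 6.4 Steering rounds

We prove the following by induction on $r\le m_0$. For every bounded Lipschitz $\varphi:\mathbb R^2\to\mathbb R$ and every fixed $\eta>0$, it is overwhelmingly likely that after round $r$,
$$\max_{i\ne j}\big|\langle\varphi(X_i,X_j)\rangle-\mathbb E\varphi(Z_r,Z_r')\big|\le\eta.\tag{26}$$
Here $Z'$ is an independent copy of $Z$. The case $r=0$ is immediate.

Assume the statement for $r-1$. Apply it to $(u_r(x)+u_r(x')-\bar u_r)^2$, whose limiting mean is $2e_r$. Uniformly over edges,
$$\frac{\|h_e\|^2}{2}=\frac{P\Delta_r}{k_r}(e_r+o(1))=\Big(\frac{e_r}{e_r+\varepsilon}+o(1)\Big)L.$$
Equation (22) gives $\delta=o(1)$, so Section 6.3 applies.

Under $\bigotimes_eQ_e$, the mean increment of $X_i^\mu$ is
$$\Delta_r\{u_r(X_i^\mu)+\gamma_i^\mu\}+o(1).$$
Here $\gamma_i$ is the average of $u_r(X_l)-\bar u_r$ over the newly connected neighbours $l$ of $i$. Expanding the square and applying the induction hypothesis to pairs of these neighbours gives $\langle\gamma_i^2\rangle=o(1)$.

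Fix $i\ne j$. Under the product law, the pairs of increments of $(X_i^\mu,X_j^\mu)$ are independent over $\mu$. Each pair is a sum of independent terms of size $O(k^{-1/2})$. Its covariance matrix is $\Delta_r\,\mathrm{Id}+o(1)$, because $i$ and $j$ share at most one edge. By the central limit theorem, the expected new value of $\langle\varphi(X_i,X_j)\rangle$ is
$$\langle\tilde\varphi(X_i,X_j)\rangle+o(1),\qquad\tilde\varphi(x,x')=\mathbb E[\varphi(Z_r,Z'_r)\mid Z_{r-1}=x,\ Z'_{r-1}=x'].$$
The function $\tilde\varphi$ is bounded and Lipschitz, so the induction hypothesis applies to it.

Under the product law, a deviation of size $\eta/2$ from the expectation has probability at most $2e^{-\eta^2P/K}$. Returning to the true law by (b) costs a factor at most $e^{k}$. Since $P/k\to\infty$, the bound remains $N^{-\omega(1)}$. This proves (26).

Finally, $|X_i|$ is bounded coordinatewise by a constant plus the sum of the absolute values of its $m_0$ noise vectors. By (23), $\limsup_N\max_i\langle(|X_i|-z)_+^2\rangle$ can be made arbitrarily small by taking $z$ large. We may therefore apply (26) to truncations of $(\kappa_0-x)_+^2$ and then remove the truncation. Lemma 3 shows that, after the steering rounds, it is overwhelmingly likely that
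$$\langle(\kappa_0-X_i)_+^2\rangle\le D_1^2\qquad\text{for every } i.\tag{27}$$

### 6.5 Repair rounds

Suppose that before repair round $n$, the deficits $y_i=(\kappa_{n-1}-X_i)_+$ satisfy $\langle y_i^2\rangle\le D_n^2$ for all $i$. For $n=1$ this is (27). Then (21) gives
$$\|h_e\|^2\le\frac{64PD_n}{k_r}\le\frac{64\lambda2^nD_n}{\varepsilon}L\le\frac{LD_n^{3/4}}8.$$
By (22) we may take $\delta=\exp(-LD_n^{-3/4})$, which is $o(1)$ uniformly in $n$.

Equation (25) gives
$$0\le h_e^\mu\le\frac{8\ln N}{\sqrt{k_rD_n}}=o(1),$$
so $\tanh h_e^\mu\ge h_e^\mu/2$. Each neuron gains at least $k_r/2$ edges. Hence $w_r\sum_e\tanh h_e\ge y_i$ coordinatewise, and the new field satisfies
$$X_i\ge\kappa_{n-1}+V_i.\tag{28}$$
Put $z=\kappa_{n-1}-\kappa_n=\varepsilon2^{-n}$. By (21), $z^2/(4D_n)\ge D_n^{-3/4}$.

If $n<n_*$, then $D_n\ge(\ln N)^{-2}$, while $P/(\ln N)^8\to\infty$. Equations (28), (23) and (21) yield
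$$\langle(\kappa_n-X_i)_+^2\rangle\le128D_n\Big(2e^{-D_n^{-3/4}}+\frac{(\ln N)^2}{P}\Big)\le D_n^4=D_{n+1}^2.$$
The induction therefore continues.

If $n=n_*$, then $\delta\le\exp(-(\ln N)^{3/2})$, and the comparison factor in (b) is at most 2. By (24), each event $V_i^\mu<-z$ has probability at most $4\exp(-(\ln N)^{3/2})$. A union bound and (28) show that it is overwhelmingly likely that
$$X_i^\mu\ge\kappa_{n_*}>\kappa+\varepsilon\qquad\text{for all } i,\mu.$$

By (a), every final degree is $(1+o(1))k\sum_rp_r\le k$, and
$$\sum_jJ_{ij}^2=(1+o(1))\sum_r\Delta_r\le(1+o(1))(1+2D_1).$$
The last condition in (21) now gives (1). This completes the proof of the theorem. ∎

## 7 Conclusion and discussion

We determined the leading-order capacity of symmetric networks with optimally selected synapses, in the strongly diluted regime (2). The same constant arises in two ways. In the upper bound, it is the norm of the constraint imposed by one neuron on synapses that it shares. In the algorithm, it is the information needed to steer both ends of those synapses. Their agreement shows that exhaustive search has no leading-order advantage over a local rule.

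The algorithm produces positive couplings, but the signs can be prescribed in advance. If each candidate edge has a fixed sign, multiplying $g_e$ and $J_e$ by that sign leaves the proof unchanged.

Three questions remain open here. First, the theorem gives no formula at a fixed value of $\rho$. Second, it concerns stable patterns and their margins, and does not determine basins of attraction. Third, both halves of the proof use dilution of the candidate graph: the upper bound in (18), and the lower bound in Section 6.2. We expect the same constant when every pair of neurons is a candidate, but we have not proved this.

## Appendix A. Proof of Lemma 1

The norm is submultiplicative over patterns. Suppose that $F$ and $F'$ depend on disjoint groups of pattern coordinates, written $g$ and $g'$. Integrating first over $g$ and then over $g'$ gives
$$\mathbb E\Big[FF'\prod_af_a(g_a,g'_a)\Big]\le\|F\|_*\,\mathbb E\Big[F'\prod_a\|f_a(\cdot,g'_a)\|_{L^2}\Big]\le\|F\|_*\|F'\|_*\prod_a\|f_a\|_{L^2}.$$
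It therefore suffices to treat $P=1$.

Write $t=t_*$. Since $\ln\Phi$ is concave, $e^{-tx}\Phi(x)$ is maximal at $x=t-\kappa$. Its maximum $\Psi$ satisfies
$$\Psi e^{t^2/2}=e^{-c(\kappa)+t\kappa}.\tag{29}$$

For $A>t$, the function $\Gamma(y)=e^{-ty-Ay_-}$ is Lipschitz and bounded by one. As $A\to\infty$ it converges in $L^1(\mathbb R)$ to $e^{-ty}\mathbf 1_{\{y\ge0\}}$. We can thus fix $A$ such that, for standard normal $\zeta$,
$$\sup_x\mathbb E[e^{t\zeta}\Gamma(x+\zeta)]\le\Psi e^{\varepsilon/3}.\tag{30}$$

A nonnegative function of one sign with unit $L^2$ norm has the form
$$f_a(g)=\frac{1+m_ag}{\sqrt{1+m_a^2}},\qquad|m_a|\le1.$$
Let $\mathbb E_m$ refer to independent signs with means $m_a$. Put
$$V=\sum_aw_a(g_a-m_a),\qquad x=\sum_aw_am_a-\theta,\qquad\Xi=\sum_a\big\{tw_am_a-\tfrac12\ln(1+m_a^2)\big\}.$$
Then
$$\mathbb E\Big[F\prod_af_a\Big]=e^{-t\theta+\Xi}\,\mathbb E_m[e^{tV}\Gamma(x+V)].\tag{31}$$

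Suppose first that $\|m\|^2>1/\eta$. Then $\Xi\le t\|m\|-\|m\|^2/4$, which tends to $-\infty$ as $\eta\to0$. The last expectation in (31) is at most $e^{t^2/2}$. The required bound follows for small $\eta$.

Suppose next that $\|m\|^2\le1/\eta$. Then $V$ has variance in $[1-2\eta,1]$, its summands are bounded by $2\eta$, and $\mathbb E_me^{2tV}\le e^{2t^2}$. The functions $y\mapsto e^{ty}\Gamma(x+y)$ are equicontinuous and bounded by $e^{ty}$. By the central limit theorem and (30), the last expectation in (31) is at most $\Psi e^{2\varepsilon/3}$ for small $\eta$, uniformly in $x$. Moreover,
$$\max_{|m|\le1}\{zm-\tfrac12\ln(1+m^2)\}=(1+o(1))z^2/2\qquad(z\to0),$$
so $\Xi\le t^2/2+\varepsilon/3$. By (29), expression (31) is at most $\exp\{-c(\kappa)-t(\theta-\kappa)+\varepsilon\}$. ∎

## Appendix B. Proof of Lemma 2

Condition on a graph $G$ of maximum degree at most $2C$. Fix a neuron and $s\le k$ of its neighbours. The corresponding vectors $g_{ij}$ are independent and uniform.

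As processes indexed by $v\in\mathbb R^s$, both $\langle S\rangle$ and $\langle|S|\rangle-\mathbb E|S^1|$ vanish at zero. Their increments have sub-Gaussian norm at most $K\|v-v'\|/\sqrt P$. By the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), each is bounded in absolute value on the unit ball by $K(\sqrt s+z)/\sqrt P$, with probability at least $1-2e^{-z^2}$.

Take $z^2=s\ln(2eC/s)+3\ln N$, and apply a union bound over neurons, sizes and supports. Uniformly,
$$|\langle S\rangle|+\big|\langle|S|\rangle-\mathbb E|S^1|\big|\le K\sqrt{\frac{s\ln(2eC/s)+\ln N}{P}}\;\|v\|.$$
The square root is bounded for $s\le k$ and tends to zero for $s\le\tau k$. Khintchine's inequality gives $\|v\|/\sqrt3\le\mathbb E|S^1|\le\|v\|$. Since $S_-=(|S|-S)/2$ and $1/(2\sqrt3)>1/4$, both (6) and (7) follow. ∎

## Appendix C. Proof of Lemma 3

Let $t$ be the minimizer in (4) at margin $\kappa_0$, and let $\nu_0$ be the standard normal law. Let $\nu$ be $\mathcal N(t,1)$ conditioned on $[\kappa_0,\infty)$. The stationarity equation shows that $\nu$ has mean $2t$. Consequently
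$$\mathrm{KL}(\nu\|\nu_0)=\tfrac32t^2-\ln\Phi(t-\kappa_0),\qquad2\,\mathrm{KL}(\nu\|\nu_0)-\tfrac12(2t)^2=2c(\kappa_0).\tag{32}$$

For $A>0$, put
$$f_A(x)=\exp\{tx-A\ln(1+e^{A(\kappa_0-x)})\},$$
and let $\nu_A$ be the probability measure proportional to $f_A\nu_0$. As $A\to\infty$, dominated convergence shows that its mean and relative entropy converge to those of $\nu$. It also gives $\int(\kappa_0-x)_+^2\,d\nu_A\to0$.

For $s\in[0,1]$ define
$$\mathcal H(s,x)=\mathbb Ef_A(x+\sqrt{1-s}\,\zeta),\qquad u=\partial_x\ln\mathcal H.$$
Every ratio $f_A^{(j)}/f_A$ is bounded, so $u$ is bounded and Lipschitz in $(s,x)$.

For a Brownian motion $W$, the process $\mathcal H(s,W_s)/\mathcal H(0,0)$ is the exponential martingale with integrand $u(s,W_s)$. By Girsanov's theorem, the solution of
$$dZ_s=u(s,Z_s)\,ds+dW_s,\qquad Z_0=0,$$
satisfies
$$Z_1\sim\nu_A,\qquad\int_0^1\mathbb Eu(s,Z_s)^2\,ds=2\,\mathrm{KL}(\nu_A\|\nu_0).$$
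This is Föllmer's construction. Also $\int_0^1\mathbb Eu\,ds=\mathbb EZ_1$, so Jensen's inequality gives
$$\int_0^1\big\{\mathbb Eu^2-\tfrac12(\mathbb Eu)^2\big\}ds\le2\,\mathrm{KL}(\nu_A\|\nu_0)-\tfrac12(\mathbb EZ_1)^2.$$

By (32), for large $A$ the right side is below $2c(\kappa_0)+\varepsilon/2$, and $\mathbb E(\kappa_0-Z_1)_+^2<\beta/2$. Fix such an $A$ and put $u_r=u((r-1)/m_0,\cdot)$. The chain in the lemma is the Euler scheme for this diffusion. It converges in $L^2$, uniformly in time, so both conclusions hold for large $m_0$. ∎
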